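\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tE}{\tilde{\mathsf{E}}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\tP}{\tilde{\mathsf{P}}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\clC}{\mathcal{C}}
\newcommand{\clD}{\mathcal{D}}
\newcommand{\clG}{\mathcal{G}}
\newcommand{\clO}{\mathcal{O}}
\newcommand{\clZ}{\mathcal{Z}}
\newcommand{\bmu}{{\bar\mu}}
\newcommand{\ones}{\mathsf{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\var}{\operatorname{var}}

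\title{The Poincar\'e Constant of a Hidden Markov Model:\\ General State-Spaces and Exact Weak-Signal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Joshi and Mehta associate a Poincar\'e constant with a hidden Markov model (HMM) observed in white noise. They prove that, on a finite state-space, it is positive for all priors exactly when the HMM is detectable. Here this theorem is extended to Polish state-spaces and made quantitative, for bounded observation functions. For every prior and noise level, the constant is bounded from both sides, independently of the dimension, in terms of a deterministic quadratic form. For an invariant prior, it is positive at some horizon if and only if the HMM is detectable and the signal has finitely many ergodic classes, each mixing exponentially in $L^2$. For such a model with at least two classes, its exact asymptotics are found as the signal strength $\eps$ tends to zero. At a fixed, sufficiently long horizon the order is $\eps^{2\kappa}$. At horizons much longer than $\eps^{-2k}$ the constant is asymptotic to $\Delta^2\eps^{2k}/8$. This gives the sharp weak-signal rate of filter stability in $\chi^2$-divergence, for priors whose density is square-integrable and bounded away from zero. The integers $k\le\kappa$ and the number $\Delta$ are computed from stationary moments of the signal.
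\end{abstract}

\section{Introduction}\label{sec:intro}

A Poincar\'e inequality (PI) is most useful when its constant is known. Consider a reversible Markov process $X$ with semigroup $P_t$ and invariant measure $\bmu$. On any state-space and for any horizon $\tau>0$, the best constant $c$ in
\[
\var^\bmu\big((P_\tau f)(X_0)\big)\le e^{-\tau c}\,\var^\bmu\big(f(X_\tau)\big)
\]
is twice the spectral gap. A single number thus decides whether the variance decays exponentially, and how fast.

Now let the process be observed in white noise, with signal strength $\eps>0$:
\begin{equation}\label{eq:obs}
Z_t=\eps\int_0^t h(X_s)\ud s+W_t .
\end{equation}
For this hidden Markov model (HMM), Kim, Joshi and Mehta~\cite{KJM} (see also~\cite{KM}) study the best constant $c=c^\rho_\eps(\tau)$ in
\[
\text{(PI)}\qquad \var^\rho\big(\E^\rho(F(X_\tau)\mid X_0)\big)\le e^{-\tau c}\,\var^\rho\big(F(X_\tau)\big).
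\]
Here $\rho$ is the prior, and $F$ is any observation-dependent function such that $F(X_\tau)$ has zero conditional mean given the observations. Their main theorem~\cite[Props.~6 and~7]{KJM} concerns finite state-spaces: the constant is positive for all priors if and only if the HMM is detectable. Positivity is proved by compactness and contradiction, which leaves the size of the constant undetermined.

\subsection{Aims and contributions}

Three questions are addressed, always for a bounded function $h$.
\begin{enumerate}
\item[\textbf{Q1.}] Can the Poincar\'e constant be estimated from a deterministic quantity, independently of the size of the state-space?
\item[\textbf{Q2.}] When is it positive if the state-space is not finite?
\item[\textbf{Q3.}] How large is it, and what rate of filter stability does it give?
\end{enumerate}
Prop.~\ref{prop:compare} answers Q1, and Prop.~\ref{prop:general} answers Q2, for every prior, horizon and $\eps$. For an invariant prior the answer to Q2 becomes detectability together with a spectral gap condition, and both are necessary (Prop.~\ref{prop:invariant}). The theorem of~\cite{KJM} is the finite case of these results (Rem.~\ref{rem:finite}).

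Q3 is answered in the limit $\eps\to0$, for an invariant prior $\bmu$ that satisfies this criterion and has at least two ergodic classes. This is the case in which the PI relies on the observations. Props.~\ref{prop:fixed} and~\ref{prop:long} show that
\begin{align*}
\text{(fixed, sufficiently large $\tau$)}\qquad & c^\bmu_\eps(\tau)\sim \tau^{-1}\beta_\tau\,\eps^{2\kappa},\\
\text{($\eps^{2k}T\to\infty$)}\qquad & c^\bmu_\eps(T)\sim \tfrac18\Delta^2\eps^{2k},
\end{align*}
with explicit positive constants $\beta_\tau$ and $\Delta$. The integer $\kappa$ counts the multiplications by $h$ needed to verify detectability. The integer $k$ is the order of the moments needed to tell every two classes apart. With $d$ states, $k\le\kappa\le d-1$, and $k=d-1$ occurs. The second formula also gives the sharp rate of filter stability for the priors specified in Prop.~\ref{prop:stability}. No exact asymptotics are claimed for strong signals or for horizons between the two regimes.

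\subsection{Outline}

Sec.~\ref{sec:prelim} fixes the model and recalls the Poincar\'e constant. Secs.~\ref{sec:compare}, \ref{sec:props} and~\ref{sec:order} treat Q1, Q2 and Q3, and Sec.~\ref{sec:examples} gives examples. Earlier work is discussed in Rems.~\ref{rem:lit1} and~\ref{rem:lit2}. Proofs are deferred to the Appendix.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Hidden Markov model}

The following is assumed throughout.

\newP{Assumption 1}
\begin{enumerate}
\item $X$ is a time-homogeneous Markov process with c\`adl\`ag paths in a Polish space $\bS$. Its semigroup is $P_t$.
\item $Z$ is given by~\eqref{eq:obs}, where $W$ is an $m$-dimensional Brownian motion independent of $X$, and $h:\bS\to\bR^m$ is Borel with $|h|\le1$.
\end{enumerate}
Every bounded observation function can be written as $\eps h$ in this way. The law of the model with $X_0\sim\rho$ is $\sP^\rho$. The observation filtration is $\clZ_t=\sigma(Z_s:s\le t)$, and the filter is $\pi_t^\rho=\sP^\rho(X_t\in\cdot\mid\clZ_t)$. The norm of $L^2(\rho)$, and operator norms, are written $\|\cdot\|$.

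\subsection{Backward map and Poincar\'e constant}

\begin{definition}
Let $\mathcal S^\rho_\tau$ be the space of square-integrable, $\clZ_\tau\vee\sigma(X_\tau)$-measurable random variables $\xi$ with $\E^\rho(\xi\mid\clZ_\tau)=0$. The \emph{backward map} $\LL_\tau:\mathcal S^\rho_\tau\to L^2(\rho)$ and the \emph{Poincar\'e constant} are
\[
(\LL_\tau\xi)(x):=\E^\rho(\xi\mid X_0=x),\qquad c^\rho_\eps(\tau):=-\frac1\tau\log\|\LL_\tau\|^2 .
\]
\end{definition}

This is the constant of~\cite[Defn.~3]{KJM}, because the energy defined there equals $\E^\rho(\xi^2)-\|\LL_\tau\xi\|^2$; see~\cite[Appendix~D]{KJM}. Priors with $\LL_\tau=0$ are excluded from the theorem of~\cite{KJM}. Here they receive the value $+\infty$.

For $f\in L^2(\rho)$ set
\[
U_t:=\E^\rho(f(X_0)\mid\clZ_t,X_t),\qquad V_t:=\E^\rho(f(X_0)\mid\clZ_t).
\]
The projection of $f(X_0)$ onto $\mathcal S^\rho_\tau$ is $U_\tau-V_\tau$, so $\LL_\tau^*f=U_\tau-V_\tau$. By Pythagoras,
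\begin{equation}\label{eq:theta}
\theta:=1-e^{-\tau c^\rho_\eps(\tau)}=\inf_{\|f\|=1}\Big\{\E^\rho|f(X_0)-U_\tau|^2+\E^\rho (V_\tau^2)\Big\}.
\end{equation}

\subsection{Filter stability}

Let $\mu,\nu$ be priors with $f=\ud\mu/\ud\nu\in L^2(\nu)$ and $f\ge\underline a>0$, and take $\rho=\nu$. By Bayes' formula~\cite{COC}, $V_T$ is the density of $\sP^\mu$ with respect to $\sP^\nu$ on $\clZ_T$, and $(\ud\pi^\mu_T/\ud\pi^\nu_T)(X_T)=U_T/V_T$. Since $\LL_T^*\ones=0$,
\begin{equation}\label{eq:chi}
\E^\mu\big(\chi^2(\pi_T^\mu\mid\pi_T^\nu)\big)=\E^\nu\Big(\frac{(U_T-V_T)^2}{V_T}\Big)\le\frac1{\underline a}\,e^{-Tc^\nu_\eps(T)}\,\chi^2(\mu\mid\nu).
\end{equation}
This is the bound of~\cite[Prop.~2]{KJM}. It yields a rate once the constant is known at long horizons.

\section{A two-sided estimate of the Poincar\'e constant}\label{sec:compare}

For $0\le t_1\le\dots\le t_n$, define the \emph{moments}
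\[
m^f_n(t_1,\dots,t_n):=\E^\rho\big(f(X_0)\,h(X_{t_1})\otimes\dots\otimes h(X_{t_n})\big),\qquad m_0^f:=\rho(f).
\]
Write $[m_n^f]_\tau$ for their $L^2$ norm over $\{0<t_1<\dots<t_n<\tau\}$, with $[m_0^f]_\tau=|\rho(f)|$.

\begin{definition}
The \emph{signal dissipation} and the \emph{observability Gramian} are the quadratic forms
\[
\clD_\tau(f):=\E^\rho\big(\var^\rho(f(X_0)\mid X_\tau)\big),\qquad
\clG_\tau(f):=\sum_{n\ge0}\eps^{2n}[m_n^f]_\tau^2 .
\]
Set $\delta:=\min\big\{1,\ \inf_{\|f\|=1}(\clD_\tau(f)+\clG_\tau(f))\big\}$.
\end{definition}

Neither form involves conditioning on the observations. Let $X'$ be an independent copy of the signal. Expanding the exponential shows that $\clG_\tau(f)=\iint f(x)f(x')G_\tau(x,x')\rho(\ud x)\rho(\ud x')$, where
\begin{equation}\label{eq:kernel}
G_\tau(x,x'):=\E^{x,x'}\exp\Big(\eps^2\int_0^\tau h^\tp(X_t)h(X'_t)\ud t\Big).
\end{equation}

\begin{proposition}[\textbf{Answer to Q1}]\label{prop:compare}
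For every prior $\rho$ and all $\eps,\tau>0$, $c^\rho_\eps(\tau)>0$ if and only if $\delta>0$. In that case, $\theta=1-e^{-\tau c^\rho_\eps(\tau)}$ satisfies
\[
\Big|\sqrt{\log(2/\theta)}-\sqrt{\log(2/\delta)}\Big|\le2\eps\sqrt\tau .
\]
\end{proposition}
\begin{proof} See Appendix~\ref{ap:compare}. \end{proof}

\begin{remark}
In particular, $\tau c^\rho_\eps(\tau)=\delta^{1+o(1)}$ as $\delta\to0$, uniformly over all signals and priors, provided $\eps^2\tau$ stays bounded. For a chain with $d$ states and rate matrix $A$, the kernel~\eqref{eq:kernel} solves
\[
\dot G=AG+GA^\tp+\eps^2\sum_{j=1}^m\operatorname{diag}(h^j)\,G\operatorname{diag}(h^j),\qquad G_0=\ones\ones^\tp .
\]
Computing $\delta$ is then a symmetric eigenvalue problem of size at most $d$.
\end{remark}

\section{PI and model properties on a general state-space}\label{sec:props}

\subsection{Arbitrary priors}

Let $\clC_\tau:=\{f\in L^2(\rho):\clD_\tau(f)=0\}$. These are the functions for which $f(X_0)$ is determined by $X_\tau$.

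\begin{proposition}[\textbf{Answer to Q2}]\label{prop:general}
For every prior $\rho$ and all $\eps,\tau>0$, $c^\rho_\eps(\tau)>0$ if and only if both of the following hold:
\begin{enumerate}
\item[(C1)] $\dim\clC_\tau<\infty$, and there is $c_0>0$ such that $\clD_\tau(f)\ge c_0\|f\|^2$ for all $f\perp\clC_\tau$.
\item[(C2)] For each nonzero $f\in\clC_\tau$, there is $n\ge0$ with $[m^f_n]_\tau>0$.
\end{enumerate}
In particular, positivity does not depend on $\eps$.
\end{proposition}
\begin{proof} See Appendix~\ref{ap:criterion}. \end{proof}

\subsection{Invariant priors}

Let $\rho=\bmu$ be an invariant probability measure, not necessarily ergodic. Then $P_t$ is a strongly continuous contraction semigroup on $L^2(\bmu)$. Let $S_0:=\{f:P_tf=f\text{ for all }t\}$, and let $\Pi$ be the orthogonal projection onto $S_0$.

\begin{definition}\label{def:props}
The signal has a \emph{gap} if $r:=\dim S_0$ is finite and, for some $C_0,\lambda>0$,
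\begin{equation}\label{eq:gap}
\|P_t-\Pi\|\le C_0e^{-\lambda t},\qquad t\ge0 .
\end{equation}
Let $\clO_0:=\operatorname{span}\{\ones\}$. Let $\clO_n$ be the smallest closed subspace of $L^2(\bmu)$ that is invariant under all $P_t$ and contains $\clO_{n-1}$ and $h^j\clO_{n-1}$, $1\le j\le m$. Let $\clO$ be the closure of $\bigcup_n\clO_n$. The HMM is \emph{detectable} if $S_0\subset\clO$.
\end{definition}

A function $f\in S_0$ satisfies $f(X_t)=f(X_0)$ a.s., and conversely. So when $r<\infty$, $S_0$ is spanned by the indicators of a partition $\bS_1,\dots,\bS_r$ into \emph{classes}. Put $p_a:=\bmu(\bS_a)>0$, $\bmu_a:=\bmu(\cdot\mid\bS_a)$ and $\sP^a:=\sP^{\bmu_a}$. Each $\bmu_a$ is invariant.

\begin{proposition}[\textbf{Answer to Q2}]\label{prop:invariant}
For an invariant prior $\bmu$, the following are equivalent:
\begin{enumerate}
\item $c^\bmu_\eps(\tau)>0$ for some $\eps,\tau>0$.
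\item The signal has a gap and the HMM is detectable.
\item There is $\tau_0\ge0$ such that $c^\bmu_\eps(\tau)>0$ for all $\eps>0$ and $\tau>\tau_0$.
\end{enumerate}
If $\bS$ is finite or $X$ is reversible with respect to $\bmu$, one can take $\tau_0=0$.
\end{proposition}
\begin{proof} See Appendix~\ref{ap:criterion}. \end{proof}

Thus no bounded observation function, even an injective one, can make up for a missing gap.

\begin{remark}[The finite case]\label{rem:finite}
Let $\bS$ be finite, so that (C1) is automatic. In~\cite{KJM}, $S_0$ and $\clO$ are formed in $\bR^d$. The matrix $P_\infty=\lim_tP_t$ has range $S_0$ and preserves $\clO$.

Suppose $S_0\subset\clO$, and let $f\in\clC_\tau$ have $[m_n^f]_\tau=0$ for all $n$. By analyticity the measure $v=f\rho$ annihilates $\clO$, so $vP_t\to vP_\infty=0$. But $v^+P_\tau$ and $v^-P_\tau$ have disjoint supports, and these supports are the same at all positive times. Hence $vP_t$ has constant total variation, and $v=0$. Prop.~\ref{prop:general} therefore gives~\cite[Prop.~6]{KJM}.

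Conversely, let $\bmu$ charge every recurrent state. Detectability in $\bR^d$ and in $L^2(\bmu)$ both say that $g\mapsto(\bmu_a(g))_a$ maps $\clO$ onto $\bR^r$. So Prop.~\ref{prop:invariant} gives~\cite[Prop.~7]{KJM}.
\end{remark}

\begin{remark}[Comparison with earlier criteria]\label{rem:lit1}
Detectability of an HMM was introduced by van Handel~\cite{vH}, who proved it equivalent to stability of the finite-state filter in white noise. A conditional PI for certain ergodic signals, including those with a Doeblin condition, appears in~\cite{KMM}. The closest recent work is that of Mehta~\cite{M}, in discrete time with finite state and observation spaces. It derives $\chi^2$-stability for equivalent priors from detectability and positive emissions, and studies the Poincar\'e constant as a function of the prior. The criteria in~\cite{KJM,KM,M} are for finite state-spaces, where the condition (C1) plays no role.
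\end{remark}

\section{Exact order of the Poincar\'e constant}\label{sec:order}

\newP{Assumption 2} The prior $\bmu$ is invariant, the signal has a gap with $r\ge2$ classes, and the HMM is detectable.

\medskip
When $r=1$, the long-horizon constant stays bounded away from zero as $\eps\to0$ (Lemma~\ref{lem:within}).

\subsection{Two indices}

Let $m_n^a(t_1,\dots,t_n):=\E^a\big(h(X_{t_1})\otimes\dots\otimes h(X_{t_n})\big)$ be the moments of class $a$. They are unchanged by a common shift of the times.

\begin{definition}
The \emph{detectability index} $\kappa$ and the \emph{separation index} $k$ are
\[
\kappa:=\min\{n:S_0\subset\clO_n\},\qquad k:=\max_{a\ne b}k_{ab},\quad\text{where}\quad k_{ab}:=\min\{n:m_n^a\not\equiv m_n^b\}.
\]
With $j=k_{ab}$, put
\[
\Delta_{ab}^2:=\int_{0<t_2<\dots<t_j<\infty}\big|(m_j^a-m_j^b)(0,t_2,\dots,t_j)\big|^2\ud t_2\cdots\ud t_j,
\qquad \Delta:=\min_{k_{ab}=k}\Delta_{ab}.
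\]
\end{definition}

For $j=1$ this means $\Delta_{ab}=|\bmu_a(h)-\bmu_b(h)|$. For $j=2$ it is the $L^2(0,\infty)$ distance between the two autocovariance functions.

\begin{lemma}\label{lem:index}
Under Assumption~2, $1\le k\le\kappa<\infty$ and $0<\Delta_{ab}<\infty$ for $a\neq b$. If $\bS$ has $d$ elements, then $\kappa\le d-1$.
\end{lemma}
\begin{proof} See Appendix~\ref{ap:criterion}. \end{proof}

\subsection{Main results}

\begin{proposition}[\textbf{Answer to Q3, fixed horizon}]\label{prop:fixed}
Under Assumption~2, there is $\tau_0\ge0$ such that, for each $\tau>\tau_0$,
\[
\lim_{\eps\to0}\frac{\tau\,c^\bmu_\eps(\tau)}{\eps^{2\kappa}}=\beta_\tau:=\min\Big\{[m_\kappa^f]_\tau^2:\ f\in S_0,\ f\perp\clO_{\kappa-1},\ \|f\|=1\Big\}\in(0,\infty).
\]
If $\bS$ is finite or $X$ is reversible with respect to $\bmu$, one can take $\tau_0=0$.
\end{proposition}
\begin{proof} See Appendix~\ref{ap:fixed}. \end{proof}

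The next two results hold along every sequence of pairs $(\eps,T)$ such that
\begin{equation}\label{eq:regime}
\eps\to0\qquad\text{and}\qquad\eps^{2k}T\to\infty .
\end{equation}
There is no upper restriction on $T$. The results therefore also bound the exponential rate as $T\to\infty$ at each fixed small $\eps$, with a relative error that vanishes with $\eps$.

\begin{proposition}[\textbf{Answer to Q3, long horizon}]\label{prop:long}
Under Assumption~2, in the limit~\eqref{eq:regime},
\[
\frac{c^\bmu_\eps(T)}{\eps^{2k}}\longrightarrow\frac{\Delta^2}{8}.
\]
\end{proposition}
\begin{proof} See Appendices~\ref{ap:within}--\ref{ap:long}. \end{proof}

\begin{proposition}[\textbf{Answer to Q3, filter stability}]\label{prop:stability}
Under Assumption~2, the following hold in the limit~\eqref{eq:regime}.
\begin{enumerate}
\item Let $\nu=\bmu$, and let $\ud\mu/\ud\nu\in L^2(\nu)$ be bounded away from zero. Then
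\begin{equation}\label{eq:rate}
\E^\mu\big(\chi^2(\pi_T^\mu\mid\pi_T^\nu)\big)\le\exp\Big(-\big(\tfrac18\Delta^2+o(1)\big)\eps^{2k}T\Big).
\end{equation}
For some such $\mu$, \eqref{eq:rate} holds with equality.
\item Let $\bS$ be finite, and let $\bmu$ charge every recurrent state. Then $\liminf\eps^{-2k}c^\rho_\eps(T)\ge\Delta^2/8$ for every prior $\rho$, including those that charge transient states. Hence~\eqref{eq:rate} holds for every pair of equivalent priors $\mu,\nu$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{ap:long}. \end{proof}

\begin{remark}[Comparison with earlier rates, and sources of the method]\label{rem:lit2}
Atar and Zeitouni~\cite{AZ} studied the weak-signal limit of the stability index for ergodic finite chains. Lemma~\ref{lem:within} borrows the exterior product of two unnormalized filters used there. Baxendale, Chigansky and Liptser~\cite{BCL} split the non-ergodic problem into forgetting within a class and identifying the class, as is done here. Their identifying conditions involve first and second moments, which is the case $k\le2$. For independent samples at high noise, it is known that the first mismatched moment governs the divergence between two mixtures~\cite{APS,BNR}. Lemma~\ref{lem:between} proves a version of this principle for a single dependent record of unbounded length, using the Hellinger process~\cite{JS}. The lower bound in~\eqref{eq:sdpi} is a strong data processing inequality; compare~\cite{PW}.
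\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}[The largest separation index]
Let $n\ge1$, $\bS=\{0,\dots,n\}$, $h(i)=i/n$ and $\bmu(i)=2^{-n}\binom ni$. The classes are the even and the odd states. At rate one, the state is redrawn from $\bmu$ conditioned on the current class.

The sum $\sum_i(-1)^i\binom ni i^l$ vanishes for $l<n$ and equals $(-1)^nn!$ for $l=n$. Given the redrawing times, a moment of order $l$ is a product of single-time moments whose orders add up to $l$. So the moments of order below $n$ agree, and
\[
|m_n^1-m_n^2|(t_1,\dots,t_n)=2^{1-n}\,n!\,n^{-n}\,e^{-(t_n-t_1)} .
\]
Thus $k=\kappa=n=d-1$, and in the limit~\eqref{eq:regime},
\[
c^\bmu_\eps(T)\sim\Big(\frac{n!}{n^n}\Big)^2\Big(\frac{\eps^2}{8}\Big)^n .
\]
\end{example}

\begin{example}[The two indices can differ]
Keep $\bS$, $h$ and $\bmu$, but let $X$ be constant in time. Then $\clO_l$ consists of the polynomials in $h$ of degree at most $l$. Hence $\kappa=n$, while $k=1$ and $\Delta=1/n$. The constant has order $\eps^{2n}$ at a fixed horizon, but is asymptotic to $\eps^2/(8n^2)$ at long horizons.
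\end{example}

\begin{example}[Boundedness of $h$ cannot be dropped]
Let $X$ be the nearest-neighbor walk on $\mathbb Z$ with rate $1$ for each step away from the origin and rate $2$ towards it. It is reversible for $\bmu(x)\propto2^{-|x|}$ and has a gap with $r=1$. So condition 2) of Prop.~\ref{prop:invariant} holds.

Take $\eps=1$, $h(x)=x^2$ and $f=\ones_{\{n\}}-\ones_{\{-n\}}$, with $n$ large. By symmetry $V_\tau=0$. With $\eta=n^{-1/2}$, the estimator $\operatorname{sgn}(X_\tau)\ones\{|Z_\eta/\eta-n^2|\le n/2\}$ equals $f(X_0)$ unless one of the following occurs:
\begin{itemize}
\item $|W_\eta|>\eta n/2$, which has probability at most $2\exp(-n^{3/2}/8)$;
\item $|X|$ jumps to or from $n$ before time $\eta$, which has probability at most $12\eta\bmu(n)$;
\item $|X_0|=n$ and $X$ jumps at least $n$ times by time $\tau$, which has probability $o(\bmu(n))$.
\end{itemize}
Thus $\E^\bmu|f(X_0)-U_\tau|^2=o(\|f\|^2)$, and~\eqref{eq:theta} gives $c^\bmu_1(\tau)=0$ for every $\tau$.
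\end{example}

\appendix

\subsection{Reference measure and chaos expansion}\label{ap:tools}

Constants $C$ may depend on the signal, on $h$ and on fixed exponents. They never depend on $\eps$ or on time.

Under the reference measure $\tP$, the signal keeps its law and $Z$ is an independent Brownian motion. The norm of $L^q(\tP)$ is written $\|\cdot\|_q$. The density of $\sP^\rho$ with respect to $\tP$ up to time $t$ is~\cite{BC}
\[
D_t=\exp\Big(\eps\int_0^th^\tp(X_s)\ud Z_s-\frac{\eps^2}2\int_0^t|h(X_s)|^2\ud s\Big).
\]
Put $\Lambda_t:=\tE(D_t\mid\clZ_t)$ and $\Sigma_t:=\tE(D_t\mid\clZ_t,X_t)$. Bayes' formula reads
\[
\Lambda_tV_t=\tE(f(X_0)D_t\mid\clZ_t),\qquad\Sigma_tU_t=\tE(f(X_0)D_t\mid\clZ_t,X_t).
\]
A superscript $a$ indicates the prior $\bmu_a$.

Given $X$, each $Y\in\{D_t,\Lambda_t,\Sigma_t,\Lambda^a_t\}$ is a mixture of variables $\exp(\int_0^tg^\tp\ud Z-\frac12\int_0^t|g|^2\ud s)$ with $g$ deterministic and $|g|\le\eps$. Jensen's inequality gives
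\begin{equation}\label{eq:mom}
\tE(Y^q\mid X)\le e^{|q(q-1)|\eps^2t/2},\qquad q\in\bR .
\end{equation}
By H\"older's inequality, any fixed product of powers of these variables has conditional mean at most $e^{C\eps^2t}$.

Let $J_n(g)$ be the iterated It\^o integral of a deterministic $g$ against $Z$ over $\{0<t_1<\dots<t_n<t\}$. Integrals of different orders are orthogonal, and by isometry and hypercontractivity~\cite{J},
\begin{equation}\label{eq:hyper}
\|J_n(g)\|_2=[g]_t,\qquad\|J_n(g)\|_q\le(q-1)^{n/2}[g]_t\quad(q\ge2).
\end{equation}
Expand $D_t$ in iterated integrals for a fixed signal path, and average over the path. With $\hat h^a_t:=\E^a(h(X_t)\mid\clZ_t)$, this gives
\begin{equation}\label{eq:chaos}
\Lambda_tV_t=\sum_{n\ge0}\eps^nJ_n(m_n^f),\qquad
\Lambda^a_t=\sum_{n\ge0}\eps^nJ_n(m_n^a),\qquad
\Lambda^a_t\hat h^a_t=\sum_{n\ge0}\eps^nJ_n\big(m^a_{n+1}(\cdot,t)\big).
\end{equation}
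The integrands are bounded by $\|f\|$ or by $1$, and the simplex has volume $t^n/n!$. So if $\eps^2t\le1$, the sum of the terms of order $n$ and higher is $O((\eps^2t)^{n/2})$ in every $L^q(\tP)$. Together with~\eqref{eq:mom}, this shows that $\Lambda_t$ and $1/\Lambda_t$ tend to $1$ in every $L^q(\tP)$ as $\eps^2t\to0$. Finally,
\begin{equation}\label{eq:gram}
\clG_\tau(f)=\tE\big((\Lambda_\tau V_\tau)^2\big)=\E^\rho(\Lambda_\tau V_\tau^2).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:compare}}\label{ap:compare}

Put $s=\eps^2\tau$ and omit the index $\tau$.

\newP{Step 1} We show that
\begin{equation}\label{eq:sdpi}
e^{-s}\,\clD(f)\le\E^\rho|f(X_0)-U|^2\le\clD(f).
\end{equation}
The upper bound holds because $U$ conditions on more than $X_\tau$. For the lower bound, let $X,X'$ be signal paths that are independent and identically distributed given their common endpoint $X_\tau$, and independent of $Z$. Let $D,D'$ be their densities. A variance is half the mean squared difference of two independent samples. Hence $\clD(f)=\frac12\tE|f(X_0)-f(X_0')|^2$, and by Bayes' formula,
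\[
\E^\rho|f(X_0)-U|^2=\tfrac12\tE\big(|f(X_0)-f(X_0')|^2\,DD'/\Sigma\big).
\]
Since $\tE(\Sigma\mid X,X')=1$, the Cauchy--Schwarz inequality gives
\[
\tE(DD'/\Sigma\mid X,X')\ge\tE(\sqrt{DD'}\mid X,X')^2=\exp\Big(-\frac{\eps^2}4\int_0^\tau|h(X_t)-h(X_t')|^2\ud t\Big)\ge e^{-s}.
\]

\newP{Step 2} Let $\|f\|=1$ and $q\notin(0,1)$. For any two fixed signal paths, a Gaussian computation gives $\tE(D\,(D')^q)\le\exp\big((|q|+\frac12q(q-1))s\big)$. Use $V^2\le\E^\rho(f(X_0)^2\mid\clZ_\tau)$, and apply Jensen's inequality to the mixture $\Lambda$. This yields
\[
\E^\rho(V^2\Lambda^q)\le\tE\big(f(X_0)^2D\Lambda^q\big)\le\exp\big((|q|+\tfrac12q(q-1))s\big).
\]
Let $u>0$. For $q=1+u$ and for $q=-u$, the right-hand side is at most $K:=e^{(1+u)(1+u/2)s}$.

\newP{Step 3} Put $x=\E^\rho|f(X_0)-U|^2$, $\theta_f=x+\E^\rho (V^2)$ and $\delta_f=\clD(f)+\clG(f)$. Note that $x\le\clD(f)\le1$. By~\eqref{eq:gram}, \eqref{eq:sdpi} and H\"older's inequality,
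\begin{align*}
\delta_f&\le e^sx+\E^\rho(V^2\Lambda)\le\theta_f^{\frac u{1+u}}\Big(e^{(1+u)s}x+\E^\rho(V^2\Lambda^{1+u})\Big)^{\frac1{1+u}}\le\theta_f^{\frac u{1+u}}(2K)^{\frac1{1+u}},\\
\theta_f&\le\clD(f)+\E^\rho(V^2\Lambda\cdot\Lambda^{-1})\le\delta_f^{\frac u{1+u}}\Big(\clD(f)+\E^\rho(V^2\Lambda^{-u})\Big)^{\frac1{1+u}}\le\delta_f^{\frac u{1+u}}(2K)^{\frac1{1+u}}.
\end{align*}
Taking infima over $f$ gives
\[
\delta/2\le(\theta/2)^{\frac u{1+u}}\,e^{(1+u/2)s},
\]
and the same with $\theta$ and $\delta$ exchanged. (If $\delta=1$, the exchanged inequality follows from $\theta\le1$.) So $\theta$ and $\delta$ vanish together. If they are positive, let $y,z$ denote $\log(2/\theta)$ and $\log(2/\delta)$ in either order. Then $y\le(1+1/u)(z+s)+(1+u)s/2$. Minimizing over $u$ gives $\sqrt y\le\sqrt{z+s}+\sqrt{s/2}\le\sqrt z+2\sqrt s$. \qed

\subsection{Proofs of Propositions~\ref{prop:general} and~\ref{prop:invariant} and of Lemma~\ref{lem:index}}\label{ap:criterion}

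\newP{Proof of Prop.~\ref{prop:general}} Let $\mathsf D$ and $\mathsf G$ be the bounded non-negative operators on $L^2(\rho)$ that represent $\clD_\tau$ and $\clG_\tau$. The kernel~\eqref{eq:kernel} is bounded, so $\mathsf G$ is Hilbert--Schmidt. Condition (C1) says that $0$ is outside the essential spectrum of $\mathsf D$. By Weyl's theorem on compact perturbations, $\mathsf D+\mathsf G$ has the same essential spectrum. Condition (C2) says that $\ker(\mathsf D+\mathsf G)=\ker\mathsf D\cap\ker\mathsf G$ is trivial. Together they say that $0$ is outside the spectrum of $\mathsf D+\mathsf G$, that is, $\delta>0$. Now apply Prop.~\ref{prop:compare}. \qed

\newP{Proof of Prop.~\ref{prop:invariant}} The entries of $m_n^f$ are the inner products of $f$ with the functions
\[
P_{t_1}\big(h^{j_1}P_{t_2-t_1}(h^{j_2}\cdots P_{t_n-t_{n-1}}h^{j_n})\big).
\]
They are continuous in the times, and
\begin{equation}\label{eq:perp}
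f\perp\clO_n\iff m_l^f\equiv0\ \text{ for all }l\le n.
\end{equation}
If the signal has a gap, then $\Pi=\lim_tP_t$ preserves $\clO_n$. Therefore
\begin{equation}\label{eq:det}
S_0\subset\clO_n\iff\Pi\clO_n=S_0\iff S_0\cap\clO_n^\perp=\{0\},
\end{equation}
and likewise for $\clO$. As $S_0$ is finite-dimensional, detectability then implies $\kappa<\infty$.

\emph{1) implies 2).} Here $\clD_t(f)=\|f\|^2-\|P_t^*f\|^2$, which is non-decreasing in $t$. So is $\clG_t(f)$. By Props.~\ref{prop:compare} and~\ref{prop:general}, (C1) holds at every $t\ge\tau$. The finite-dimensional spaces $\clC_t$ decrease, so $\clC:=\bigcap_t\clC_t$ equals $\clC_{t_*}$ for some $t_*\ge\tau$.

The space $\clC$ consists of all $f\in L^2(\bmu)$ for which $f(X_0)$ is a.s.\ a function of $X_{t_*}$. It is thus the $L^2$ space of a $\sigma$-field. Being finite-dimensional, it is spanned by the indicators of a finite partition. Let $f$ be one of them. Then $f(X_0)=(P_s^*f)(X_s)$ a.s., so $P_s^*f$ is an indicator. It lies in $\clC$, because $\|P_t^*P_s^*f\|=\|f\|=\|P_s^*f\|$ for all $t$. The continuous path $s\mapsto P_s^*f$ takes finitely many values, so it is constant.

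A contraction and its adjoint have the same fixed vectors. It follows that $\clC=S_0$ and $P_t\Pi=\Pi P_t=\Pi$. Condition (C1) at $t_*$ now reads $\|P_{t_*}-\Pi\|<1$, and the semigroup property gives~\eqref{eq:gap}. Finally, (C2), \eqref{eq:perp} and~\eqref{eq:det} give detectability.

\emph{2) implies 3).} There is $\tau_0$ such that every $\tau>\tau_0$ has the following two properties:
\begin{enumerate}
\item[(H1)] $\|P_\tau-\Pi\|<1$.
\item[(H2)] If $f\in S_0$, $n\le\kappa$ and $[m_n^f]_\tau=0$, then $m_n^f\equiv0$.
\end{enumerate}
For (H2), the finite-dimensional spaces $\{f\in S_0:[m_n^f]_\tau=0\}$ decrease with $\tau$, so they are eventually constant. Since
\begin{equation}\label{eq:coercive}
\clD_\tau(f)\ge\big(1-\|P_\tau-\Pi\|^2\big)\|f-\Pi f\|^2,
\end{equation}
(H1) gives (C1) with $\clC_\tau=S_0$. Condition (C2) follows from (H2), \eqref{eq:perp} and $S_0\subset\clO_\kappa$.

In the finite and the reversible cases, $P_t$ is analytic in $t>0$. The moments are then analytic in the time increments, so (H2) holds for every $\tau>0$. So does (H1). In the finite case $P_\tau$ has positive entries within each class, and in the reversible case $\|P_\tau-\Pi\|^n=\|P_{n\tau}-\Pi\|\to0$.

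That 3) implies 1) is clear. \qed

\newP{Proof of Lemma~\ref{lem:index}} Finiteness of $\kappa$ was shown above. The function $f=\ones_{\bS_a}/p_a-\ones_{\bS_b}/p_b$ is a nonzero element of $S_0\subset\clO_\kappa$, and $m_n^f=m_n^a-m_n^b$. By~\eqref{eq:perp}, $1\le k_{ab}\le\kappa$. The spaces $\clO_n$ grow strictly until they become constant, so $\kappa\le d-1$ when there are $d$ states.

Continuity of the moments gives $\Delta_{ab}>0$. For finiteness, let $j=k_{ab}\ge2$, and let $t_{i+1}-t_i$ be the largest increment among $t_1\le\dots\le t_j$. By the Markov property and~\eqref{eq:gap}, $m_j^a$ differs from $m_i^a(t_1,\dots,t_i)\otimes m^a_{j-i}(t_{i+1},\dots,t_j)$ by at most $Ce^{-\lambda(t_{i+1}-t_i)}$. This product is the same for $a$ and $b$. Hence $|m_j^a-m_j^b|\le Ce^{-\lambda(t_j-t_1)/(j-1)}$, and $\Delta_{ab}<\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{ap:fixed}

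Let $\tau$ satisfy (H1) and (H2). By~\eqref{eq:det}, the minimum defining $\beta_\tau$ is over a nonempty compact set. It is positive by (H2) and~\eqref{eq:perp}. It suffices to prove that $\eps^{-2\kappa}\theta\to\beta_\tau$.

Let $f$ attain the minimum. Then $U_\tau=f(X_0)$, and by~\eqref{eq:chaos}, $\Lambda_\tau V_\tau=\eps^\kappa J_\kappa(m_\kappa^f)+O(\eps^{\kappa+1})$ in $L^4(\tP)$. Hence
\[
\theta\le\tE\big((\Lambda_\tau V_\tau)^2/\Lambda_\tau\big)=\eps^{2\kappa}(\beta_\tau+o(1)).
\]

For the lower bound, take any $f$ and $n\le\kappa$, and put $\xi=J_n(m_n^f)$. By~\eqref{eq:chaos}, $\E^\bmu(V_\tau\xi)=\eps^n[m_n^f]_\tau^2$. By~\eqref{eq:hyper}, $\E^\bmu(\xi^2)\le(1+3^n\|\Lambda_\tau-1\|_2)[m_n^f]_\tau^2$. The Cauchy--Schwarz inequality gives, uniformly in $f$,
\begin{equation}\label{eq:test}
\E^\bmu (V_\tau^2)\ge(1-o(1))\,\eps^{2n}[m_n^f]_\tau^2 .
\end{equation}
Choose unit vectors $f_\eps$ at which the expression in~\eqref{eq:theta} is at most $(1+\eps)\theta=O(\eps^{2\kappa})$. By~\eqref{eq:sdpi} and~\eqref{eq:coercive}, $\|f_\eps-\Pi f_\eps\|\to0$. So every sequence $\eps\to0$ has a subsequence along which $f_\eps$ converges to a unit vector $f\in S_0$. The maps $f\mapsto m_n^f$ are continuous. Applying~\eqref{eq:test} with $n<\kappa$ gives $[m_n^f]_\tau=0$, so $f\perp\clO_{\kappa-1}$ by (H2). Applying it with $n=\kappa$ gives $\liminf\eps^{-2\kappa}\theta\ge[m_\kappa^f]_\tau^2\ge\beta_\tau$ along the subsequence. \qed

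\subsection{Forgetting within a class}\label{ap:within}

\begin{lemma}\label{lem:within}
Suppose the signal has a gap. There are $C,\gamma,\eps_0>0$ such that, for $\eps\le\eps_0$ and all $a$, $t$ and $f\in L^2(\bmu)$,
\[
\big\|\E^a(f(X_0)\mid\clZ_t,X_t)-\E^a(f(X_0)\mid\clZ_t)\big\|_{L^2(\sP^a)}\le Ce^{-\gamma t}\|f\|.
\]
The same bound holds with $X_0$ and $X_t$ exchanged.
\end{lemma}

\begin{proof}
Work with the prior $\bmu_a$ and omit the superscript. Under $\tP$, let $X'$ be an independent copy of $X$, with density $D'$ built from the same $Z$. Put
\[
\Omega_t:=\tE\big((f(X_0)-f(X_0'))D_tD_t'\mid\clZ_t,X_t,X_t'\big).
\]
For fixed observations, this is an antisymmetric function of $(X_t,X_t')$. With $R=D_{t+s}D'_{t+s}/(D_tD_t')$, the Markov property gives
\[
\Omega_{t+s}=\tE\big(\Omega_t+\Omega_t(R-1)\mid\clZ_{t+s},X_{t+s},X'_{t+s}\big).
\]
On the first term the conditional expectation acts as $P_s^*\otimes P_s^*$. Antisymmetric functions have zero mean under $\bmu_a\otimes\bmu_a$, so on them this operator has norm at most $2C_0e^{-\lambda s}$. For the second term, $\tE((R-1)^2\mid X,X',\clZ_t)\le C\eps^2s$ when $\eps^2s\le1$. Therefore
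\[
\|\Omega_{t+s}\|_2\le\big(2C_0e^{-\lambda s}+C\eps\sqrt s\big)\|\Omega_t\|_2 .
\]
Fix $s_0>0$ with $2C_0e^{-\lambda s_0}\le1/4$. For small $\eps$ the factor is at most $1/2$ at $s=s_0$, and it is bounded for $s\le s_0$. So $\|\Omega_t\|_2\le C2^{-t/s_0}\|f\|$.

By Bayes' formula, $\tE(\Omega_t\mid\clZ_t,X_t)=\Sigma_t\Lambda_t(U_t-V_t)$. Hence
\[
\E|U_t-V_t|^2=\tE\big(\Sigma_t(U_t-V_t)^2\big)\le\|\Omega_t\|_2\,\big\|(U_t-V_t)/\Lambda_t\big\|_2 .
\]
By the conditional Jensen inequality,
\[
\|U_t/\Lambda_t\|_2^2\le\tE\big(f(X_0)^2D_t\Sigma_t^{-1}\Lambda_t^{-2}\big),\qquad
\|V_t/\Lambda_t\|_2^2\le\tE\big(f(X_0)^2D_t\Lambda_t^{-3}\big).
\]
Conditioning on $X$ and using~\eqref{eq:mom}, both are at most $Ce^{C\eps^2t}\|f\|^2$. This proves the first bound for small $\eps$.

The argument used only stationarity, the Markov property and~\eqref{eq:gap}. It therefore applies to the reversed model $(X_{t-s},Z_t-Z_{t-s})_{s\le t}$, whose semigroup is $P_s^*$. This gives the second bound.
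\end{proof}

These estimates are also needed when the observations do not come from class $a$. Call a law $\sQ$ of $Z$ \emph{admissible} if its density with respect to $\tP$ on $\clZ_t$ is
\[
R_t=\exp\Big(\eps\int_0^t\phi_s^\tp\ud Z_s-\frac{\eps^2}2\int_0^t|\phi_s|^2\ud s\Big)
\]
for a $\clZ$-progressive process with $|\phi|\le1$. The law of $Z$ under $\sP^a$ is admissible, with $R=\Lambda^a$ and $\phi=\hat h^a$~\cite{BC}.

Let $\clZ_{s,t}$ be generated by the increments of $Z$ on $[s,t]$, and let $\xi\ge0$ be $\clZ_{s,t}$-measurable. Under $\tP$, $\xi$ is independent of $\clZ_s$. Given $\clZ_s$, the ratio $R_t/R_s$ has mean one, and its square and its inverse have mean at most $e^{\eps^2(t-s)}$. The conditional Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{eq:change}
\E^\sQ\xi\le\tE\xi+\big(e^{\eps^2(t-s)}-1\big)^{1/2}\|\xi\|_2,\qquad
(\tE\xi)^2\le e^{\eps^2(t-s)}\,\E^\sQ(\xi^2).
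\end{equation}
Put $\hat h^a_{s,t}:=\E^a(h(X_t)\mid\clZ_{s,t})$.

\begin{lemma}\label{lem:transfer}
Suppose the signal has a gap. For each $p\ge2$ there are $C,\gamma',\eps_1>0$ such that, for $\eps\le\eps_1$, every admissible $\sQ$, and all $a$, $f$ and $0\le\ell\le t$,
\[
\|V_t^a\|_{L^p(\sQ)}\le C\|f\|,\qquad\|\hat h^a_t-\hat h^a_{t-\ell,t}\|_{L^p(\sQ)}\le Ce^{-\gamma'\ell}.
\]
\end{lemma}

\begin{proof}
Let $\xi\ge0$ depend on the increments of $Z$ over an interval of length $u$, and suppose that
\begin{equation}\label{eq:hyp}
\|\xi\|_{L^2(\sP^a)}\le Ce^{-\gamma u},\qquad\|\xi\|_{4p-1}\le Ce^{C\eps^2u}.
\end{equation}
The second inequality in~\eqref{eq:change}, applied to $\sP^a$, gives $\tE\xi\le Ce^{-\gamma u+\eps^2u/2}$. Also $\tE(\xi^{2p})\le(\tE\xi)^{1/2}(\tE(\xi^{4p-1}))^{1/2}$. The first inequality in~\eqref{eq:change}, applied to $\xi^p$, then gives for small $\eps$
\begin{equation}\label{eq:concl}
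\E^\sQ(\xi^p)\le Ce^{-\gamma u/4+C\eps^2u}\le Ce^{-\gamma u/5}.
\end{equation}

Let $\|f\|=1$ and $s\le s'\le s+1$. By the Markov property, $V^a_{s'}-V^a_s=\E^a(U^a_s-V^a_s\mid\clZ_{s'})$. So $\xi=|V^a_{s'}-V^a_s|$ satisfies the first bound in~\eqref{eq:hyp} with $u=s'$, by Lemma~\ref{lem:within}. It satisfies the second by Bayes' formula, \eqref{eq:mom}, and the inequalities of Minkowski and H\"older. Since $V_0^a=\bmu_a(f)$, summing the $L^p(\sQ)$ bounds from~\eqref{eq:concl} over unit steps proves the first claim.

For $0\le s'\le s\le t$ with $s-s'\le1$, the Markov property gives
\[
\hat h^a_{s',t}-\hat h^a_{s,t}=\E^a\big(\E^a(h(X_t)\mid\clZ_{s,t},X_s)-\hat h^a_{s,t}\mid\clZ_{s',t}\big).
\]
Its Euclidean norm is at most $2$. By stationarity and the reversed form of Lemma~\ref{lem:within}, this norm satisfies~\eqref{eq:hyp} with $u=t-s'$. Summing over unit steps from $s=t-\ell$ down to $0$ proves the second claim.
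\end{proof}

\subsection{Telling two classes apart}\label{ap:between}

For $a\ne b$ define the overlap and the Hellinger affinity
\[
e_{ab}(T):=\tE(\Lambda_T^a\wedge\Lambda_T^b)\ \le\ B_{ab}(T):=\tE\sqrt{\Lambda_T^a\Lambda_T^b}.
\]

\begin{lemma}\label{lem:between}
Suppose Assumption~2 holds, and let $j=k_{ab}$. As $\eps\to0$ and $\eps^{2j}T\to\infty$, both $e_{ab}(T)$ and $B_{ab}(T)$ are of the form
\[
\exp\Big(-\big(\tfrac18\Delta_{ab}^2+o(1)\big)\eps^{2j}T\Big).
\]
\end{lemma}

\begin{proof}
Set $\ell=(\log(1/\eps))^3$ and $w=(\log(1/\eps))^2$.

\newP{Step 1. Short windows} Put $g=m_j^a-m_j^b$. By shift invariance, $[g(\cdot,t)]_t$ increases to $\Delta_{ab}$ as $t\to\infty$. Hence
\[
[g]_\ell^2=\int_0^\ell[g(\cdot,t)]_t^2\ud t=\ell\,(\Delta_{ab}^2+o(1)).
\]
The moments of order below $j$ cancel in~\eqref{eq:chaos}, and $\eps\ell^n\to0$ for every $n$. So, in every $L^q(\tP)$ and uniformly in $t\le\ell$,
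\begin{align*}
\Lambda^a_t-\Lambda^b_t&=\eps^jJ_j(g)+o(\eps^j),\\
\Lambda^a_t\hat h^a_t-\Lambda^b_t\hat h^b_t&=\eps^{j-1}J_{j-1}(g(\cdot,t))+o(\eps^{j-1}).
\end{align*}
Write $\Lambda^a(\hat h^a-\hat h^b)=(\Lambda^a\hat h^a-\Lambda^b\hat h^b)-\hat h^b(\Lambda^a-\Lambda^b)$. The last term is $O(\eps^j\sqrt\ell)$, and $1/\Lambda_t^a\to1$. With~\eqref{eq:hyper}, it follows that uniformly in $t\le\ell$,
\begin{equation}\label{eq:local}
\|\hat h^a_t-\hat h^b_t\|_2\le\eps^{j-1}(\Delta_{ab}+o(1)),\qquad\|\hat h^a_t-\hat h^b_t\|_4=O(\eps^{j-1}).
\end{equation}
Next, $(\Lambda^a_\ell-\Lambda^b_\ell)/(\eps^j\sqrt\ell)$ is bounded in $L^4(\tP)$, and its $L^2(\tP)$ norm tends to $\Delta_{ab}$. Also $\big((\Lambda^a_\ell)^{1/2}+(\Lambda^b_\ell)^{1/2}\big)^{-2}\to1/4$ in $L^2(\tP)$, by~\eqref{eq:mom} and convergence in probability. Therefore
\begin{equation}\label{eq:block}
1-B_{ab}(\ell)=\frac12\,\tE\frac{(\Lambda^a_\ell-\Lambda^b_\ell)^2}{\big((\Lambda^a_\ell)^{1/2}+(\Lambda^b_\ell)^{1/2}\big)^2}=\big(\tfrac18\Delta_{ab}^2+o(1)\big)\eps^{2j}\ell .
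\end{equation}

\newP{Step 2. Upper bound on $B_{ab}(T)$} Starting at time $0$, take $n=\lfloor T/(\ell+2w)\rfloor$ consecutive intervals of length $\ell+2w$. Let $\psi=(\Lambda^b_\ell/\Lambda^a_\ell)^{1/2}$. Evaluate this functional on the increments of $Z$ over the central part, of length $\ell$, of each interval. Let $\Psi$ be the product of the $n$ values. By Cauchy--Schwarz,
\[
B_{ab}(T)=\tE\sqrt{\Lambda^a_T\Psi\cdot\Lambda^b_T\Psi^{-1}}\le\big(\E^a(\Psi)\,\E^b(\Psi^{-1})\big)^{1/2}.
\]
Define $(N\varphi)(x):=\E^x(\psi\,\varphi(X_\ell))$ on $L^2(\bmu_a)$. By~\eqref{eq:mom}, $\E(\psi\mid X)=\tE(\psi D_\ell\mid X)\le e^{C\eps^2\ell}\le2$ for small $\eps$. Thus $|N\varphi|\le2P_\ell|\varphi|$ and $\|N\|\le2$. On this space $\Pi$ is the projection onto the constants, and $\Pi N\Pi=\E^a(\psi)\,\Pi=B_{ab}(\ell)\,\Pi$. The Markov property and~\eqref{eq:gap} give
\[
\E^a(\Psi)=\bmu_a\big((P_wNP_w)^n\ones\big)\le\big(B_{ab}(\ell)+4C_0e^{-\lambda w}\big)^n .
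\]
The same bound holds for $\E^b(\Psi^{-1})$. Now $e^{-\lambda w}=o(\eps^{2j})$ and $n\ell\sim T$. So~\eqref{eq:block} gives the required upper bound.

\newP{Step 3. Lower bound on $e_{ab}(T)$} Let $\sQ$ be the admissible law with $\phi=(\hat h^a+\hat h^b)/2$, and let $R$ be its density. Then
\[
M_T:=\log\frac{\Lambda_T^a}{\Lambda_T^b}=\eps\int_0^T(\hat h_t^a-\hat h_t^b)^\tp(\ud Z_t-\eps\phi_t\ud t)
\]
is a $\sQ$-martingale, with $\langle M\rangle_T=\eps^2\int_0^T|\hat h^a_t-\hat h^b_t|^2\ud t$. The parallelogram identity gives
\begin{equation}\label{eq:hell}
\sqrt{\Lambda^a_T\Lambda^b_T}=R_T\,e^{-\langle M\rangle_T/8}.
\end{equation}
Put $K=\E^\sQ\langle M\rangle_T=\E^\sQ(M_T^2)$. By Jensen's inequality,
\[
e_{ab}(T)=\E^\sQ\exp\big(-\tfrac18\langle M\rangle_T-\tfrac12|M_T|\big)\ge\exp\big(-\tfrac18K-\tfrac12\sqrt K\big).
\]
To bound $K$, fix $t$ and let $s=\max(t-\ell,0)$. By Lemma~\ref{lem:transfer}, $\hat h^a_t-\hat h^b_t$ differs from $\zeta:=\hat h^a_{s,t}-\hat h^b_{s,t}$ by at most $Ce^{-\gamma'\ell}=o(\eps^{j-1})$ in $L^2(\sQ)$. By stationarity, $\zeta$ satisfies the bounds~\eqref{eq:local}. The first inequality in~\eqref{eq:change} gives
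\[
\E^\sQ|\zeta|^2\le\|\zeta\|_2^2+(e^{\eps^2\ell}-1)^{1/2}\|\zeta\|_4^2\le\eps^{2j-2}(\Delta_{ab}^2+o(1)),
\]
uniformly in $t\ge0$. Hence $K\le(\Delta^2_{ab}+o(1))\eps^{2j}T$. Since $\eps^{2j}T\to\infty$, the term $\sqrt K$ is negligible. This gives the required lower bound, and $e_{ab}\le B_{ab}$ completes the proof.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:long} and~\ref{prop:stability}}\label{ap:long}

In the limit~\eqref{eq:regime}, Lemma~\ref{lem:between} applies to every pair of classes. The slowest decay occurs for a pair with $k_{ab}=k$ and $\Delta_{ab}=\Delta$. Call such a pair \emph{critical}.

\newP{Proof of Prop.~\ref{prop:long}} Let $\alpha$ be the class of $X_0$, which is a.s.\ the class of $X_T$. Given $\clZ_T$, the event $\{\alpha=a\}$ has probability $p_a\Lambda^a_T/\Lambda_T$, where $\Lambda_T=\sum_ap_a\Lambda_T^a$. Also $\E^\bmu(f(X_0)\mid\clZ_T,\alpha)=V_T^\alpha$. By Pythagoras,
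\begin{equation}\label{eq:split}
\E^\bmu|U_T-V_T|^2=\sum_ap_a\E^a|U^a_T-V^a_T|^2+\sum_{a<b}\tE\Big(\frac{p_ap_b\Lambda^a_T\Lambda^b_T}{\Lambda_T}\,(V^a_T-V^b_T)^2\Big).
\end{equation}
Let $\|f\|=1$. The first sum is at most $Ce^{-2\gamma T}$ by Lemma~\ref{lem:within}. In the second sum, the fraction is at most $\Lambda_T^a\wedge\Lambda_T^b\le(\Lambda^a_T\Lambda^b_T)^{1/2}$. Fix $p>1$. By~\eqref{eq:hell}, H\"older's inequality and Lemma~\ref{lem:transfer}, the term of the pair $(a,b)$ is at most
\[
\E^\sQ\big(e^{-\langle M\rangle_T/8}(V_T^a-V_T^b)^2\big)\le B_{ab}(T)^{1-1/p}\,\|V_T^a-V_T^b\|^2_{L^{2p}(\sQ)}\le C\,B_{ab}(T)^{1-1/p}
\]
for small $\eps$. These bounds are uniform in $f$. Lemma~\ref{lem:between} now gives $\liminf\eps^{-2k}c^\bmu_\eps(T)\ge(1-1/p)\Delta^2/8$, and $p$ is arbitrary.

Conversely, let $(a,b)$ be critical and $f=\ones_{\bS_a}$. Then $U_T=f(X_0)$. Using $xy/(x+y)\ge\frac12(x\wedge y)$,
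\begin{equation}\label{eq:lower}
\E^\bmu|U_T-V_T|^2=\tE\frac{p_a\Lambda^a_T\,(\Lambda_T-p_a\Lambda^a_T)}{\Lambda_T}\ge\tfrac12(p_a\wedge p_b)\,e_{ab}(T).
\end{equation}
By Lemma~\ref{lem:between}, $\limsup\eps^{-2k}c^\bmu_\eps(T)\le\Delta^2/8$. \qed

\newP{Proof of Prop.~\ref{prop:stability}, part 1} The bound follows from~\eqref{eq:chi} and Prop.~\ref{prop:long}. For equality, let $(a,b)$ be critical and take $\ud\mu/\ud\bmu=(1+\ones_{\bS_a})/(1+p_a)$. Then $V_T\le2$. The identity in~\eqref{eq:chi} and~\eqref{eq:lower} bound the mean divergence from below by a positive constant times $e_{ab}(T)$.

\newP{Proof of Prop.~\ref{prop:stability}, part 2} Let $\bS'$ be the set of recurrent states. For the prior $\bmu$ and $|f|\le1$, the decomposition used in~\eqref{eq:split} also gives
\[
\E^\bmu|U_t-V_t|\le\E^\bmu|U_t-V^\alpha_t|+\E^\bmu|V^\alpha_t-V_t|\le Ce^{-\gamma t}+4\sum_{a<b}e_{ab}(t)=:\eta_t .
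\]
For a signed measure $v$, let $\sigma^v_t$ be the unnormalized filter started from $v$. It is linear in $v$. With $|\cdot|_1$ the $\ell^1$ norm, define the seminorm
\[
\mathcal N_t(v):=\tE\big|\sigma_t^v-\sigma_t^v(\ones)\,\pi_t^\bmu\big|_1 .
\]
Then $\mathcal N_t(v)\le2|v|_1$ and $\mathcal N_t(f\bmu)=\E^\bmu|U_t-V_t|$. Splitting $v$ into its parts on and off $\bS'$ gives
\[
\mathcal N_t(v)\le C\eta_t|v|_1+2|v|(\bS\setminus\bS').
\]
Now let $\pi$ be any prior and $|f|\le1$. Since $V_t=\sigma^{f\pi}_t(\ones)/\sigma^\pi_t(\ones)$ and $|V_t|\le1$,
\begin{equation}\label{eq:anyprior}
\E^\pi|U_t-V_t|=\tE\big|\sigma^{f\pi}_t-V_t\sigma^\pi_t\big|_1\le\mathcal N_t(f\pi)+\mathcal N_t(\pi)\le C\eta_t+4\pi(\bS\setminus\bS').
\end{equation}

Fix $\rho$ and $|f|\le1$, and put $s=\eps T$. By the Markov property, $U_T$ and $V_T$ do not change if $f(X_0)$ is replaced by $U_s$. Given $\clZ_s$, the variable $U_s$ is a function of $X_s$ bounded by one, and the shifted model is the HMM with prior $\pi_s^\rho$. Applying~\eqref{eq:anyprior} conditionally gives
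\[
\E^\rho|U_T-V_T|^2\le2\,\E^\rho|U_T-V_T|\le C\eta_{(1-\eps)T}+8\,\sP^\rho(X_{\eps T}\notin\bS').
\]
The last probability is at most $Ce^{-c_1\eps T}$, where $c_1>0$ depends only on the signal. It is negligible because $\eps^{2k}=o(\eps)$. By Lemma~\ref{lem:between}, $\eta_{(1-\eps)T}=\exp(-(\frac18\Delta^2+o(1))\eps^{2k}T)$. On the support of $\rho$, the supremum norm and the $L^2(\rho)$ norm are equivalent. Hence $\liminf\eps^{-2k}c^\rho_\eps(T)\ge\Delta^2/8$, and~\eqref{eq:chi} gives the last assertion. \qed

\end{document}
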